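# Local Search for Optimal Design under Matroid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal design asks for a feasible subset $S$ of vectors $v_1,\dots,v_n\in\mathbb R^d$ whose information matrix $\sum_{i\in S}v_iv_i^\top$ is large under a given criterion. When the feasible sets are those of size $k$, Madan, Singh, Tantipongpipat and Xie (2019) proved that Fedorov's exchange method is a $(1+\epsilon)$-approximation for D-optimal design once $k\ge d+d/\epsilon$. We extend this theorem to matroid constraints. Every local optimum is $1/(1-\theta)$-approximate, where $\theta$ is the largest ratio between the dimension spanned by a circuit and the size of that circuit. The bound is tight, and it depends on neither the rank nor the ambient dimension.

For matroids of girth greater than $k$, we also give single-exchange algorithms with ratio $1+4d/(k-3d+2)$ for A-optimal design and $(1-\sqrt{(d-1)/(k+1)})^{-2}$ for every concave homogeneous criterion. At girth slightly below $d$, A- and E-optimal design admit no $2^{\mathrm{poly}(d)}$-approximation unless P = NP.

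**Keywords:** Optimal Design, D-optimal design, A-optimal design, E-optimal design, Fedorov Exchange, Local Search, Matroids.

## 1. Introduction

In a linear model, experiment $i$ returns a noisy inner product of an unknown parameter with a known vector $v_i\in\mathbb R^d$. With independent noise of unit variance, the least squares estimate from a set $S$ of experiments has covariance $X_S^{-1}$, where $X_S=\sum_{i\in S}v_iv_i^\top$. The experimenter often faces more than a total budget: sites have quotas, quotas may be nested, and some experiments are compulsory. We model this by requiring $S$ to be a base of a matroid $\mathcal M$ of rank $r$ on $[n]$, given by an independence oracle. Throughout, $d\ge2$ and the vectors span $\mathbb R^d$.

A *criterion*, or information function (Pukelsheim, 2006), is a function $\phi\ge0$ on positive semidefinite matrices that is concave, homogeneous of degree one, upper semicontinuous, and positive on positive definite matrices. Such a function is superadditive and monotone. The task is to find a base $S$ maximizing $\phi(X_S)$. The main cases are the following.

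**D-DESIGN:** $\phi(X)=\det(X)^{1/d}$.

**A-DESIGN:** $\phi(X)=1/\operatorname{tr}(X^{-1})$.

**E-DESIGN:** $\phi(X)=\lambda_{\min}(X)$.

A base $S$ is *$\alpha$-approximate* if $\phi(X_T)\le\alpha\,\phi(X_S)$ for every base $T$. Choosing $k$ vectors without repetitions is the case of a uniform matroid. Repetitions are modeled by taking $k$ copies of each vector.

Fedorov's method (Fedorov, 1972) replaces one experiment at a time for as long as the objective improves. For D-DESIGN with a budget of $k$ vectors, Madan et al. (2019) proved that it has ratio $k/(k-d+1)$ with repetitions and $k/(k-d)$ without. Under a matroid constraint its local optima can be arbitrarily bad, and A-DESIGN and E-DESIGN become essentially inapproximable (Bansal and Xu, 2026a). We show that both failures require a circuit of $\mathcal M$ whose vectors are linearly independent, and we quantify the guarantee when there is no such circuit.

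### 1.1. Our Results and Contributions

For $F\subseteq[n]$, write $\dim F$ for the dimension of the span of $\{v_i:i\in F\}$. Define
$$\theta=\max\left\{\frac{\dim C}{|C|}: C\text{ is a circuit of }\mathcal M\right\},$$
with $\theta=0$ if there are no circuits. Our main result is the following.

**Theorem 1** *For every matroid with $\theta<1$, every nonsingular local optimum of Fedorov's method is $\frac1{1-\theta}$-approximate for D-DESIGN.*

*For a partition matroid whose $a$-th part spans $d_a\ge1$ dimensions and has capacity $k_a\ge d_a$, the ratio is at most $\max_a\frac{k_a}{k_a-d_a+1}$.*

We say that $\mathcal M$ has *girth greater than $k$* if $k\le r$ and every set of $k$ elements is independent. In that case $\theta\le d/(k+1)$. Theorem 1 strengthens the main theorem of Madan et al. in three ways.

- The condition $k\ge d+d/\epsilon$ gives a $(1+\epsilon)$-approximation for *every* matroid of girth greater than $k$, whatever its rank. Examples include laminar matroids with all capacities at least $k$.
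- The ambient dimension can be replaced by a local one. If site $a$ measures a subspace of dimension $d_a$, then quotas $k_a\ge d_a+d_a/\epsilon$ suffice, however large $d$ is and however the subspaces overlap.
- For a plain budget without repetitions, the ratio $k/(k-d)$ improves to $k/(k-d+1)$, which is attained.

Compulsory experiments and Bayesian priors are also covered, since adding coloops creates no circuits.

**A-DESIGN.** Here Fedorov's method fails even for uniform matroids (Madan et al., 2019). We run it instead on the product of the determinant and a power of the criterion.

**Theorem 2** *For every matroid of girth greater than $k\ge3d-1$, the regularized local search algorithm is $\left(1+\frac{4d}{k-3d+2}\right)$-approximate for A-DESIGN. In particular, $k\ge3d+4d/\epsilon$ suffices for ratio $1+\epsilon$.*

*For Kiefer's criterion $(\operatorname{tr}X^{-p})^{-1/p}$ with $p\ge1$, it suffices that $k\ge p(3d+4d/\epsilon)$.*

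**General criteria.** For other criteria, including E-DESIGN, we apply Fedorov's exchanges to the determinant of a shifted information matrix.

**Theorem 3** *For every criterion and every matroid of girth greater than $k\ge d+1$, the shifted local search algorithm has approximation ratio at most*
$$\left(1-\sqrt{\tfrac{d-1}{k+1}}\right)^{-2}.$$

All three theorems hold against the convex relaxation over the base polytope. Applying Theorem 3 to E-DESIGN after a change of coordinates therefore gives a rounding statement for these matroids. For every $x$ in the base polytope with $\sum_ix_iv_iv_i^\top\succ0$, some base $S$ satisfies
$$X_S\succeq\left(1-\sqrt{\tfrac{d-1}{k+1}}\right)^2\sum_ix_iv_iv_i^\top .$$
No assumption on leverage scores is needed.

**Approximate Local Search:** Each algorithm has a parameter $\delta\in[0,1]$ that makes it ignore small improvements. Theorems 1–3 refer to $\delta=0$.

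**Theorem 4** *For $0<\delta\le1$, the ratios in Theorems 1–3 grow by a factor of at most $1+2\delta$. From a starting base that can be found in polynomial time, each algorithm makes at most $\frac{2r}{\delta}\ln(4dr)$ exchanges.*

This count is independent of the bit lengths and conditioning of the vectors. It yields deterministic polynomial-time algorithms for D-, A- and E-DESIGN.

**Limits.** Theorem 1 cannot be improved, and girth about $d$ is the threshold for approximating the other two problems.

**Theorem 5**

1. *For every $\theta_0\in(0,1)$, the supremum of the ratio of a nonsingular Fedorov local optimum, over D-DESIGN instances with $\theta\le\theta_0$, is exactly $1/(1-\theta_0)$. For a plain budget, with or without repetitions, the ratio $k/(k-d+1)$ is attained whenever $d$ is a power of two that divides $k$.*
2. *For every $d$, this ratio is unbounded over matroids of girth greater than $d-1$.*
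3. *Fix $\beta\in(0,1)$ and $c>0$. Unless P = NP, neither A-DESIGN nor E-DESIGN has a polynomial-time $2^{d^c}$-approximation over matroids of girth greater than $d-d^\beta$.*

In contrast, at girth greater than $d$, a Fedorov local optimum is $d(d+1)$-approximate for all criteria simultaneously (Section 2.2). We do not know whether Theorems 2 and 3 hold with $\theta$ in place of $d/k$.

### 1.2. Related Work

**Cardinality constraints, local search:** The closest work is Madan et al. (2019). We use their exchange inequality, their idea of summing it to bound leverage scores, and their dual-fitting approach. For A-DESIGN they need repetitions and $k=\Omega(d/\epsilon^4)$. Lau and Zhou (2022) obtained ratio $k/(k-d-1)$ in polynomial time for D-DESIGN without repetitions. They also analyzed local search for A- and E-DESIGN under a condition number assumption, and asked for combinatorial algorithms that avoid it. Their question concerns the uniform case of Theorems 2 and 3.

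**Cardinality constraints, rounding:** With repetitions, rounding the relaxation gives ratio $k((k-d)!/k!)^{1/d}$ for D-DESIGN and $k/(k-d+1)$ for A-DESIGN (Singh and Xie, 2020; Nikolov et al., 2022; Lau et al., 2025). In that special case these ratios are better than ours. For E-DESIGN with repetitions, Lau et al. (2025) obtain $(1-\sqrt{(d-1)/k})^{-2}$.

Without repetitions, ratio $1+\epsilon$ is known for general criteria when $k=\Omega(d/\epsilon^2)$ (Allen-Zhu et al., 2021). It is known for Kiefer's criteria when $k=\Omega(\min\{pd/\epsilon,d/\epsilon^2\})$ (Lau et al., 2023). We obtain the same orders for every matroid of girth greater than $k$. For A- and E-DESIGN these orders are optimal against the relaxation (Nikolov et al., 2022).

**Matroid constraints:** For D-DESIGN over arbitrary matroids, Madan et al. (2020) gave an $O(d)$-estimation algorithm, and Brown et al. (2022) gave a $\mathrm{poly}(d)$-approximation using exchanges along cycles. Bansal et al. (2026) and Laddha (2026) obtained constant ratios, the best being $e^2+\epsilon$ by a randomized algorithm. Theorem 1 improves on this whenever $\theta<1-e^{-2}$, and its ratio tends to one with $\theta\to 0$.

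For partition matroids, one can round each part separately by the method of Allen-Zhu et al. (2021), which needs capacities $\Omega(d_a/\epsilon^2)$. Lau and Zhou (2022) round under listed knapsack constraints with large budgets, with a failure probability for each constraint. Brown et al. (2024) treat E-DESIGN in fixed dimension or with small leverage scores. Part 3 of Theorem 5 is a reduction from the hardness result of Bansal and Xu (2026a). Lower bounds for local search built from Hadamard matrices appear in earlier work; see Bansal and Xu (2026b, Appendix A).

**Techniques:** Searching on a potential other than the objective is known as non-oblivious local search (Khanna et al., 1998; Filmus and Ward, 2014). The shift in Section 4 is a form of the barrier of Batson et al. (2012), which also underlies the exchange algorithms of Allen-Zhu et al. (2021) and Lau and Zhou (2022).

### 1.3. Organization

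Sections 2, 3 and 4 prove Theorems 1, 2 and 3, together with their dependence on $\delta$. Section 5 proves Theorem 5. Appendix A bounds the number of exchanges, which completes Theorem 4.

## 2. Local Search for D-DESIGN

### 2.1. Local Search Algorithm

An exchange $(i,j)$ is *feasible* for a base $S$ if $i\in S$, $j\notin S$, and $S-i+j$ is a base. For $j\notin S$, the set $S+j$ contains a unique circuit $C_j$, and $(i,j)$ is feasible exactly when $i\in C_j-j$.

> **Algorithm 1** Fedorov's method over a matroid
>
> Input: a base $S$ with $X_S\succ0$, and $\delta\in[0,1]$. Set $\gamma=\delta d/r$.
>
> While some feasible $(i,j)$ has $\det X_{S-i+j}>(1+\gamma)\det X_S$, replace $S$ by $S-i+j$.
>
> Return $S$.

### 2.2. Relaxations

Let $\phi_f$ be the maximum of $\phi(\sum_ix_iv_iv_i^\top)$ over the base polytope of $\mathcal M$. It is at least the integral optimum. All our upper bounds on $\phi_f$ come from one certificate.

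**Lemma 6** *Suppose $\phi(M)\le\langle W,M\rangle$ for all $M\succeq0$, and let $a_j=v_j^\top Wv_j$. Let $S$ be a base, and let $b_i\ge0$ for $i\in S$ satisfy $a_j\le a_i+b_i$ for every feasible $(i,j)$. Then $\phi_f\le\sum_{i\in S}(a_i+b_i)$.*

**Proof** For each base $T$ there is a bijection $\pi:S\setminus T\to T\setminus S$ such that every $(i,\pi(i))$ is feasible (Brualdi, 1969). Hence $\sum_{j\in T}a_j\le\sum_{i\in S}(a_i+b_i)$. By linearity the same bound holds for $\sum_jx_ja_j$ on the base polytope, and $\phi(\sum_jx_jv_jv_j^\top)\le\sum_jx_ja_j$. ∎

The first part of Theorem 1 is the case $\delta=0$ of the next result.

**Theorem 7** *If $\theta<1$, the output of Algorithm 1 satisfies $\phi_f\le\frac{1+2\delta}{1-\theta}\det(X_S)^{1/d}$.*

**Notations:**

- $S$ is the output, $X=X_S$, and $u_i=X^{-1/2}v_i$. Thus $\sum_{i\in S}u_iu_i^\top=I$.
- $\tau_{ij}=u_i^\top u_j$ and $\tau_i=\tau_{ii}$. Thus $\sum_{i\in S}\tau_i=d$.
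- $c_{ij}=\tau_i\tau_j-\tau_{ij}^2$, which is nonnegative by Cauchy–Schwarz.

For any two vectors $u_i,u_j$, the matrix determinant lemma gives
$$\det(I-u_iu_i^\top+u_ju_j^\top)=(1-\tau_i)(1+\tau_j)+\tau_{ij}^2=1+\tau_j-\tau_i-c_{ij}.\tag{1}$$
So at termination every feasible exchange satisfies
$$\tau_j\le\tau_i+c_{ij}+\gamma.\tag{2}$$

We can sum (2) only over a circuit. The following lemma shows that such a sum sees only the dimension of that circuit.

**Lemma 8** *For $F\subseteq[n]$ and $j\in F$,*
$$\sum_{i\in F\cap S}\tau_i\le\dim F\qquad\text{and}\qquad\sum_{i\in F\cap S}c_{ij}\le(\dim F-1)\tau_j .$$

**Lemma 9** *For every $j\notin S$, we have $1+\tau_j\le\frac{1+\gamma}{1-\theta}$.*

We first deduce the theorem from Lemma 9.

**Proof** [Theorem 7] The AM–GM inequality gives $\phi(M)\le\frac{\phi(X)}d\langle X^{-1},M\rangle$ for all $M\succeq0$. By (2) and Lemma 9, every feasible exchange satisfies
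$$\tau_j\le\tau_i(1+\tau_j)+\gamma\le\frac{1+\gamma}{1-\theta}\,\tau_i+\gamma .$$
The right side is at least $\tau_i$. Since $r\gamma=\delta d$ and $\gamma\le\delta$, Lemma 6 yields
$$\frac{\phi_f}{\phi(X)}\le\frac1d\left(\frac{1+\gamma}{1-\theta}\,d+r\gamma\right)\le\frac{1+2\delta}{1-\theta}.$$
∎

Every criterion satisfies $\phi(M)\le\phi(X)\langle X^{-1},M\rangle$, because $M\preceq\langle X^{-1},M\rangle X$. The same proof therefore shows that $S$ is $\frac{(1+2\delta)d}{1-\theta}$-approximate for every criterion. Whenever $\theta<1$ we have $\theta\le d/(d+1)$, so this ratio is at most $(1+2\delta)d(d+1)$.

**Proof** [Lemma 8] Every orthogonal projection $\Pi$ satisfies $\sum_{i\in S}\|\Pi u_i\|^2=\operatorname{rank}\Pi$. Projecting onto $U=\operatorname{span}\{u_i:i\in F\}$ gives the first bound.

The second bound is trivial if $u_j=0$. Otherwise let $\Pi$ project onto $U\cap u_j^\perp$. It has rank $\dim F-1$, and $c_{ij}=\tau_j\|\Pi u_i\|^2$ for all $i\in F$. ∎

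**Proof** [Lemma 9] Let $C=C_j$. Sum (2) over $i\in C-j$ and apply Lemma 8:
$$(|C|-1)\tau_j\le\dim C+(\dim C-1)\tau_j+|C|\gamma .$$
This rearranges to $(|C|-\dim C)(1+\tau_j)\le|C|(1+\gamma)$. The claim follows from $\dim C\le\theta|C|$. ∎

### 2.3. Partition and Cardinality Constraints

**Proof** [Theorem 1, second part] Let $E_a$ be a part, let $S_a=S\cap E_a$, and put $t_a=\sum_{i\in S_a}(\tau_i+\gamma)$. Then $\sum_at_a=(1+\delta)d$.

If $E_a\ne S_a$, choose $j\in E_a\setminus S$ with the largest $\tau_j$, and set $b_i=c_{ij}+\gamma\ge0$ for $i\in S_a$. By (2), all $i\in S_a$ and $j'\in E_a\setminus S$ satisfy $\tau_{j'}\le\tau_j\le\tau_i+b_i$. Lemma 8 with $F=E_a$ gives
$$k_a\tau_j\le\sum_{i\in S_a}(\tau_i+b_i)\le t_a+(d_a-1)\tau_j .$$
Comparing the outer terms shows that $\tau_j\le t_a/(k_a-d_a+1)$. Substituting this on the right gives
$$\sum_{i\in S_a}(\tau_i+b_i)\le\frac{k_a}{k_a-d_a+1}\,t_a .$$
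If $E_a=S_a$, the same bound holds with $b_i=0$. Summing over the parts and applying Lemma 6 as before gives $\phi_f\le(1+\delta)\max_a\frac{k_a}{k_a-d_a+1}\,\phi(X)$. ∎

## 3. Local Search for A-DESIGN

A candidate with a large leverage score can look valuable to the relaxation and yet barely improve the A-objective in a single exchange. Such a candidate does increase the determinant substantially. We therefore combine the two objectives.

### 3.1. Criteria of Order $p$

Let $\phi$ be a criterion that is differentiable on positive definite matrices, and put $W_X=\nabla\phi(X)/\phi(X)$. Concavity and homogeneity imply
$$W_X\succeq0,\qquad\langle W_X,X\rangle=1,\qquad\phi(M)\le\phi(X)\langle W_X,M\rangle\quad\text{for all }M\succeq0.\tag{3}$$
We say that $\phi$ has *order* $p\ge1$ if, for all $X,M\succ0$,
$$\left(\frac{\phi(X)}{\phi(X')}\right)^p\le\langle W_X,XM^{-1}X\rangle,\qquad\text{where }X'=\left(1-\tfrac1p\right)X+\tfrac1pM.\tag{4}$$

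**Lemma 10** *For $p\ge1$, the criterion $(\operatorname{tr}X^{-p})^{-1/p}$ has order $p$. In particular, the A-criterion has order $1$.*

**Proof** Here $W_X=X^{-p-1}/\operatorname{tr}X^{-p}$, so (4) says that $\operatorname{tr}(X')^{-p}\le\operatorname{tr}(X^{1-p}M^{-1})$. Operator concavity of the logarithm gives $-p\log X'\preceq(1-p)\log X-\log M$. Now apply the monotonicity of $\operatorname{tr}\exp$, followed by the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$ (see Bhatia, 1997). ∎

### 3.2. Local Search Algorithm

Let $\phi$ have order $p$, and let $\mathcal M$ have girth greater than $k$, where $k>p(3d-2)$. Define
$$m=\frac{k-p(3d-2)}{2p},\qquad\sigma=p(m+d)=\frac{k-p(d-2)}2,\qquad P(X)=\big(\det(X)\,\phi(X)^m\big)^p .$$

> **Algorithm 2** Regularized local search
>
> Input: a base $S$ with $X_S\succ0$, and $\delta\in[0,1]$. Set $\gamma=\delta\sigma/r$.
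>
> While some feasible $(i,j)$ has $P(X_{S-i+j})>(1+\gamma)P(X_S)$, replace $S$ by $S-i+j$.
>
> Return $S$.

Theorem 2 follows from Lemma 10 and the next result.

**Theorem 11** *The output of Algorithm 2 satisfies*
$$\phi_f\le(1+2\delta)\left(1+\frac{4pd}{k-p(3d-2)}\right)\phi(X_S).$$

**Notations:**

- $X=X_S$, $u_i=\sqrt p\,X^{-1/2}v_i$, and $L=mX^{1/2}W_XX^{1/2}$.
- $\tau_{ij}$, $\tau_i$ and $c_{ij}$ are defined from these $u_i$ as in Section 2.
- $h_{ij}=u_i^\top Lu_j$, $h_i=h_{ii}$, and $g_{ij}=h_i\tau_j+h_j\tau_i-2\tau_{ij}h_{ij}$.

Since $L\succeq0$, we have $2|\tau_{ij}h_{ij}|\le2\sqrt{\tau_i\tau_jh_ih_j}\le h_i\tau_j+h_j\tau_i$. Hence
$$0\le g_{ij}\le2h_i\tau_j+2h_j\tau_i.\tag{5}$$
From $\sum_{i\in S}u_iu_i^\top=pI$ and $\operatorname{tr}L=m$ we obtain, with all sums over $i\in S$,
$$\sum\tau_i=pd,\quad\sum h_i=pm,\quad\sum c_{ij}=p(d-1)\tau_j,\quad\sum g_{ij}=pm\tau_j+p(d-2)h_j.\tag{6}$$

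The next two lemmas play the roles of (2) and Lemma 9.

**Lemma 12** *Every feasible exchange satisfies $h_j+\tau_j\le h_i+\tau_i+c_{ij}+g_{ij}+\gamma$.*

**Lemma 13** *For every $j\notin S$, we have $h_j\le(1+\delta)/2$.*

**Proof** [Theorem 11] We claim that every feasible exchange satisfies
$$h_j-h_i\le\delta h_i+(2+\delta)\tau_i+\gamma.\tag{7}$$
Lemma 12, (5) and $c_{ij}\le\tau_i\tau_j$ give
$$h_j-h_i\le(1+2h_j)\tau_i+(2h_i+\tau_i-1)\tau_j+\gamma .$$
If $2h_i+\tau_i\le1$, the middle term is nonpositive, and (7) follows from Lemma 13. If $2h_i+\tau_i>1$, then Lemma 13 gives $h_j\le\frac{1+\delta}2(2h_i+\tau_i)$, which also implies (7).

Since $h_j=pm\,v_j^\top W_Xv_j$, Lemma 6 with (3), (6) and (7) yields
$$\frac{\phi_f}{\phi(X)}\le\frac{(1+\delta)pm+(2+\delta)pd+\delta p(m+d)}{pm}\le(1+2\delta)\left(1+\frac{2d}m\right).$$
Substituting the value of $m$ gives the theorem. ∎

**Proof** [Lemma 12] Let $A=I-u_iu_i^\top+u_ju_j^\top$, let $D=\det A$, and let
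$$N=h_i(1+\tau_j)-h_j(1-\tau_i)-2\tau_{ij}h_{ij}=h_i-h_j+g_{ij}.$$
By (1), the lemma states that $D-N\le1+\gamma$.

*Case 1: $D\le0$.* We have
$$N=\left\langle\begin{pmatrix}1+\tau_j&-\tau_{ij}\\-\tau_{ij}&\tau_i-1\end{pmatrix},\begin{pmatrix}h_i&h_{ij}\\h_{ij}&h_j\end{pmatrix}\right\rangle .$$
The first matrix has a positive diagonal entry and determinant $-D\ge0$, so it is positive semidefinite. The second is a Gram matrix. Hence $N\ge0$ and $D-N\le0$.

*Case 2: $D>0$.* The matrix $A$ is positive definite on $u_i^\perp$, so it has at most one nonpositive eigenvalue. Since $D>0$, it follows that $A\succ0$. Let
$$M=X^{1/2}AX^{1/2}=X+p(v_jv_j^\top-v_iv_i^\top).$$
The matrix $X'$ in (4) is then $X_{S-i+j}$. By the Woodbury formula,
$$A^{-1}=I+\frac{(1+\tau_j)u_iu_i^\top-(1-\tau_i)u_ju_j^\top-\tau_{ij}(u_iu_j^\top+u_ju_i^\top)}D .$$
Therefore
$$\langle W_X,XM^{-1}X\rangle=\frac{\operatorname{tr}(LA^{-1})}m=1+\frac N{mD},$$
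and this number is positive. Concavity of $\log\det$ gives $(\det X'/\det X)^p\ge D$. Together with (4) and the stopping rule, this yields
$$1+\gamma\ge\frac{P(X')}{P(X)}\ge D\left(1+\frac N{mD}\right)^{-m}\ge De^{-N/D}\ge D-N.$$
∎

**Proof** [Lemma 13] The set $C_j-j$ has at least $k$ elements. Sum Lemma 12 over $k$ of them. The terms $h_i,\tau_i,c_{ij},g_{ij}$ are nonnegative, so their sums may be extended to all of $S$. By (6) and $k\gamma\le\delta\sigma$,
$$k(h_j+\tau_j)\le\sigma+(\sigma-p)\tau_j+p(d-2)h_j+\delta\sigma .$$
Since $\sigma\le k$, we may drop the terms in $\tau_j$. Since $k-p(d-2)=2\sigma$, what remains is $2\sigma h_j\le(1+\delta)\sigma$. ∎

## 4. Local Search for General Criteria

Let $\phi$ be any criterion, and let $\mathcal M$ have girth greater than $k\ge d+1$. In this section we set
$$\sigma=\sqrt{(k+1)(d-1)},\qquad m=\sigma-d,\qquad P(X)=\max_{0\preceq Y\preceq X}\det(X-Y)\,\phi(Y)^m .$$
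We have $d\le\sigma\le k$. The maximum is attained by upper semicontinuity. If $m=0$, we take $Y=0$ and $P(X)=\det X$.

> **Algorithm 3** Shifted local search
>
> Input: a base $S$ with $X_S\succ0$, and $\delta\in[0,1]$. Set $\gamma=\delta\sigma/r$.
>
> 1. Let $Y$ attain $P(X_S)$, and put $Z=X_S-Y$.
> 2. If some feasible $(i,j)$ has $\det(Z-v_iv_i^\top+v_jv_j^\top)>(1+\gamma)\det Z$, replace $S$ by $S-i+j$ and go to Step 1.
> 3. Return $S$.

After taking logarithms, Step 1 is a concave maximization over $d\times d$ matrices that does not involve the matroid. For E-DESIGN it is a one-dimensional search (Appendix A).

Taking $Y=X/2$ shows that $P(X)>0$ for $X\succ0$, so $Z\succ0$. The matrix accepted in Step 2 has positive determinant and at most one nonpositive eigenvalue, so it is positive definite. The old $Y$ therefore remains feasible, and each exchange multiplies $P$ by more than $1+\gamma$. In particular, the algorithm terminates.

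**Theorem 14** *The output of Algorithm 3 satisfies $\phi_f\le(1+\delta)\left(1-\sqrt{\frac{d-1}{k+1}}\right)^{-2}\phi(X_S)$.*

The choice of $Y$ makes $Z^{-1}$ a dual certificate for $\phi$.

**Lemma 15** *Let $X\succ0$, let $Y$ attain $P(X)$, and let $Z=X-Y$. Then $\langle Z^{-1},X\rangle=\sigma$, and*
$$\phi(M)\le\frac{\phi(X)}{m+1}\langle Z^{-1},M\rangle\qquad\text{for all }M\succeq0 .$$

**Proof** [Theorem 14] Let $X=X_S$, and define $\tau_{ij},\tau_i,c_{ij}$ from $u_i=Z^{-1/2}v_i$. By (1) and the stopping rule, (2) holds for every feasible exchange. Lemma 15 gives $\sum_{i\in S}\tau_i=\sigma$. Since $X\succeq Z$,
$$\sum_{i\in S}c_{ij}=\sigma\tau_j-v_j^\top Z^{-1}XZ^{-1}v_j\le(\sigma-1)\tau_j .$$
For $j\notin S$, sum (2) over $k$ elements of $C_j-j$, and extend the sums of $\tau_i$ and $c_{ij}$ to all of $S$. This gives $k\tau_j\le\sigma+(\sigma-1)\tau_j+\delta\sigma$, that is,
$$\tau_j\le\mu:=\frac{(1+\delta)\sigma}{k+1-\sigma}.$$
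Hence every feasible exchange satisfies $\tau_j\le\tau_i+\mu\tau_i+\gamma$. Lemmas 6 and 15 now give
$$\frac{\phi_f}{\phi(X)}\le\frac{\sigma+\mu\sigma+\delta\sigma}{m+1}=\frac{(1+\delta)(k+1)\sigma}{(k+1-\sigma)(\sigma-d+1)}=\frac{1+\delta}{\left(1-\frac\sigma{k+1}\right)\left(1-\frac{d-1}\sigma\right)}.$$
Both $\frac{\sigma}{k+1}$ and $\frac{d-1}{\sigma}$ equal $\sqrt{\frac{d-1}{k+1}}$. ∎

**Proof** [Lemma 15] If $m=0$, then $Z=X$, and the claim follows from $M\preceq\langle X^{-1},M\rangle X$.

Let $m>0$, so that $\phi(Y)>0$. The matrix $(1+t)Y$ is feasible for small $|t|$. Differentiating the logarithm of the objective at $t=0$ gives $\langle Z^{-1},Y\rangle=m$. Hence $\langle Z^{-1},X\rangle=d+m=\sigma$.

For $M\succeq0$ and small $t>0$, the matrix $Y+tM$ is feasible. By superadditivity and the optimality of $Y$,
$$\det(Z-tM)\,\big(\phi(Y)+t\phi(M)\big)^m\le\det(Z)\,\phi(Y)^m .$$
Taking the right derivative at $t=0$ gives $\phi(M)\le\frac{\phi(Y)}m\langle Z^{-1},M\rangle$.

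Finally, $\langle Z^{-1},Y\rangle=m$ implies $Y\preceq mZ$. Thus $X\succeq(1+\frac1m)Y$, and so $\frac{\phi(Y)}m\le\frac{\phi(X)}{m+1}$. ∎

## 5. Instances with Bad Local Optima, and Hardness

**Proof** [Theorem 5, part 1] Fix positive integers $a\le b$ and put $t=a/b$. Take an equal-norm tight frame $f_1,\dots,f_b\in\mathbb R^a$, so that $\sum_if_if_i^\top=I$ and $\|f_i\|^2=t$. Such frames exist for all $b\ge a$, for example by the Schur–Horn theorem. Let $N$ be a power of two, and let $w_1,\dots,w_N\in\{\pm1\}^N$ be the rows of a Hadamard matrix. Set
$$d=aN,\qquad k=bN,\qquad\rho=\frac1{1-t+t/N}=\frac k{k-d+a}.$$
The budget is $k$. The candidates form two families of size $k$:
$$S=\{f_i\otimes e_l\},\qquad T=\{\sqrt{\rho/N}\;f_i\otimes w_l\}.$$
Then $X_S=I$ and $X_T=\rho I$. By (1), replacing a vector of $S$ by a vector of $T$ gives determinant at most
$$(1-t)(1+\rho t)+\rho t^2/N=1 .$$
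If repetitions are allowed, replacing it by another vector of $S$ gives determinant at most $(1-t)(1+t)+t^2=1$. So $S$ is a local optimum with ratio at least $\rho$.

For $a=1$ we have $\rho=k/(k-d+1)$, which matches Theorem 1. In general $\theta\le d/(k+1)<t$, and $\rho\to1/(1-t)$ as $N\to\infty$. Letting the rational number $t$ approach $\theta_0$ from below completes the proof. ∎

Parts 2 and 3 use a construction that raises the girth. Start with a loopless matroid $\mathcal M_0$ of rank $d_0$ and vectors in $\mathbb R^{d_0}$. Add $\ell$ new coordinates and a set $Q$ of $\ell$ new elements, whose vectors are $R$ times the new unit vectors. Let $\mathcal M$ be the matroid union of $\mathcal M_0$, with the elements of $Q$ as loops, and the uniform matroid of rank $\ell$ on all elements. Thus a set is independent if deleting at most $\ell$ of its elements leaves an independent set of $\mathcal M_0$.

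The new rank and dimension both equal $d=d_0+\ell$. Every set of $\ell+1$ elements contains an old element and is therefore independent, so the girth is greater than $\ell+1$. A base with nonsingular information matrix must contain $Q$. The bases containing $Q$ are exactly the sets $Q\cup S_0$ with $S_0$ a base of $\mathcal M_0$, and their information matrices are $X_{S_0}\oplus R^2I_\ell$.

**Proof** [Theorem 5, part 2] Let $d_0=2$, and let $\mathcal M_0$ have parts $\{e_1,Ke_2\}$ and $\{e_2,Ke_1\}$, each of capacity one. Apply the construction with $\ell=d-2$ and $R=1$. The only nonsingular bases are $Q\cup\{e_1,e_2\}$ and $Q\cup\{Ke_1,Ke_2\}$. They differ in two elements, so the first is a local optimum. Its ratio $K^{4/d}$ is unbounded as $K\to\infty$. ∎

**Proof** [Theorem 5, part 3] We use Theorem 1.1 of Bansal and Xu (2026a), in the form given by their reduction. For every constant $c'$, unless P = NP, neither A-DESIGN nor E-DESIGN has a polynomial-time $2^{d_0^{c'}}$-approximation for integer vectors in $\mathbb R^{d_0}$ and a partition matroid with $d_0$ parts of capacity one.

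Apply the construction to such an instance, with $d=\lceil d_0^{1/\beta}\rceil$ and $R=d\sum_i\|v_i\|^2$. This takes polynomial time, and the girth exceeds $\ell=d-d_0\ge d-d^\beta$. The smallest eigenvalue of each nonsingular design is unchanged. The trace of its inverse grows by $\ell/R^2\le1/\operatorname{tr}X_{S_0}\le\operatorname{tr}X_{S_0}^{-1}$, so it at most doubles. A $2^{d^c}$-approximation for the new instance would thus give a $2^{d^c+1}$-approximation for the old one. This is at most $2^{d_0^{c'}}$ for a suitable constant $c'$. ∎

## Appendix A. Approximate Local Search

**Proof** [Theorem 4] The ratios were proved in Theorems 7, 11 and 14 and in Section 2.3. It remains to choose the starting base and count the exchanges.

We start from an approximate barycentric spanner (Awerbuch and Kleinberg, 2008). Choose a set $B$ of $d$ vectors greedily, each time taking the vector farthest from the span of the earlier ones. Its volume is within a factor $d!$ of the maximum (Çivril and Magdon-Ismail, 2009). Then replace single vectors of $B$ as long as this more than doubles the volume, which happens at most $\log_2d!$ times.

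By Cramer's rule, every $v_j$ is now a linear combination of the vectors of $B$ with coefficients in $[-2,2]$. Cauchy–Schwarz gives $v_jv_j^\top\preceq4dX_B$.

The hypotheses of Theorems 1–3 all imply $\theta<1$. So the linearly independent set $B$ contains no circuit, and it extends to a base $S_0$. Every base $T$ then satisfies $X_T\preceq4dr\,X_{S_0}$.

For Algorithm 1, put $P=\det$ and $\sigma=d$. In all three algorithms, $P$ is monotone and homogeneous of degree $\sigma\le r$. It can therefore grow by a factor of at most $(4dr)^\sigma$ in total. Each exchange multiplies it by more than $1+\delta\sigma/r\ge e^{\delta\sigma/(2r)}$. Hence there are at most $\frac{2r}\delta\ln(4dr)$ exchanges. ∎

**Runtime Analysis.** Each iteration examines at most $nr$ exchanges. For D-DESIGN and A-DESIGN with rational data, the acceptance tests are exact comparisons of rationals of polynomial size. For A-DESIGN this holds after squaring, because $2m$ is an integer.

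For E-DESIGN with $m>0$, we may take $Y=yI$, since replacing $Y$ by $\lambda_{\min}(Y)I$ cannot decrease the objective in Step 1. The function $y^m\det(X-yI)$ is log-concave on $(0,\lambda_{\min}(X))$. It is maximized where the increasing function $\psi(y)=y\operatorname{tr}(X-yI)^{-1}$ equals $m$.

An exact root is not needed. Fix $\zeta\in(0,1/2]$, and start with $y$ between a quarter and a half of $\lambda_{\min}(X_{S_0})$. In Step 1, use bisection to find an interval around the root on which $|\psi-m|\le\zeta$, and move $y$ to the nearest point of that interval. This never decreases $y^m\det(X_S-yI)$, whose initial value is at least $4^{-\sigma}P(X_{S_0})$. So there are at most $\frac{2r}{\delta}\ln(16dr)$ exchanges.

The final $y$ is an exact maximizer for the exponent $\psi(y)$. With $\sigma'=d+\psi(y)$, the proof of Theorem 14 gives the ratio
$$\frac{(k+1)(\sigma'+\delta\sigma)}{(k+1-\sigma')(\sigma'-d+1)}.$$
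Since $|\sigma'-\sigma|\le\zeta$ and $d\le\sigma\le k$, this is within a factor $1+O(\zeta)$ of the bound in Theorem 14.
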